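# A SINGLE TEST SET FOR QUASICONVEXITY IN SET-OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb R^m$ be ordered by a pointed closed convex cone $K$ with nonempty interior. A map $F$ with compact convex values is $K$-quasiconvex in the embedding sense exactly when $F+B$ is $K$-quasiconvex for every compact convex set $B$. We ask whether one set $B$, fixed in advance, can replace all of them when $F+K$ is upper semicontinuous.

For $m\ge3$ we prove that a typical set, in the sense of Baire category, does so for all cones at once. For $m=2$ no finite family of sets is enough, and we characterize the families that are.

*2020 Mathematics Subject Classification:* 26B25, 49J53, 52A20, 90C29.

*Key words and phrases:* Set-optimization, Generalized convexity, Minkowski addition, Typical convex body.

## 1. INTRODUCTION

Quasiconvexity extends to set-valued maps in several ways. The usual notion, $K$-quasiconvexity [12, 3], requires the sets $\{x: y\in F(x)+K\}$ to be convex. In their study of global well-posedness, Crespi, Kuroiwa and Rocca [5] introduced a second one, based on the embedding of Kuroiwa and Nuriya [13]. Their *$K$-quasiconvexity in the embedding sense* amounts to the $K$-quasiconvexity of $F+B$ for every compact convex set $B$. It is strictly stronger: in [5, Example 3] adding a segment destroys $K$-quasiconvexity.

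These and related notions are compared in [6, 19], and their links with scalarization are studied in [2, 3, 4]. The criteria closest to ours concern linear perturbations. By a theorem of Crouzeix [7], extended to set-valued maps in [14, 19], a function is convex when all its linear perturbations are quasiconvex. Khanh and Lassonde [11] showed that, under a mild boundary condition, the multiples of one nonconstant linear functional suffice. Small perturbations do not suffice [15, 1]. All these criteria use an infinite and unbounded family of perturbations.

Here we ask how many sets $B$ are needed to recognize quasiconvexity in the embedding sense. The question does not seem to have been considered. For maps with compact convex values in $\mathbb R^m$ such that $F+K$ is upper semicontinuous, the answer depends on $m$. If $m\ge3$, one set is enough (Theorem 2). It can be chosen arbitrarily small and independently of the map, its domain and the cone, and a typical compact convex set will do. For such a set $B$, the $K$-quasiconvexity of $F+B$ forces every weighted-sum scalarization of $F$ to be quasiconvex and $F(X)+K$ to be convex. If $m=2$, no finite family is enough, and Theorem 3 describes exactly the families that are. For the Pareto cone, no ball and no polytope works in any dimension $m\ge2$.

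The positive result rests on a geometric fact. For $m\ge3$ there is a convex body that cannot slide on both sides of any Lipschitz graph having a nondegenerate saddle point.

Section 2 fixes the notation. Section 3 defines test sets and associates a graph to a map for which a test fails. Section 4 proves the geometric fact, Section 5 contains the main results, and Section 6 lists what remains open.

## 2. SETTING

Let $m\ge2$ and let $K\subseteq\mathbb R^m$ be a pointed closed convex cone with nonempty interior. We write $K^+$ for its positive polar cone and $\mathcal B$ for the closed unit ball. The family $\chi$ of nonempty compact convex subsets of $\mathbb R^m$ is complete in the Hausdorff metric. For $A\in\chi$ put $\sigma_A(l)=\min_{a\in A}\langle l,a\rangle$. Then $\sigma_{A+B}=\sigma_A+\sigma_B$ and, by separation,

$$y\in A+K\iff \langle l,y\rangle\ge\sigma_A(l)\quad\forall l\in K^+. \tag{1}$$

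We consider maps $F:X\to\chi$, where $X\subseteq\mathbb R^n$ is convex, and write $F(S)=\bigcup_{x\in S}F(x)$. As in [5], $F+K$ is *upper semicontinuous* (usc) if, for all $x^0\in X$ and $\varepsilon>0$, we have $F(x)+K\subseteq F(x^0)+K+\varepsilon\mathcal B$ for $x\in X$ near $x^0$.

**Definition 1.** The map $F$ is *$K$-quasiconvex* if $\{x\in X:y\in F(x)+K\}$ is convex for every $y\in\mathbb R^m$. It is *$K$-quasiconvex in the embedding sense* if the set

$$\{x\in X: A\subseteq F(x)+B+K\} \tag{2}$$

is convex for all $A,B\in\chi$.

The second notion is given here in the equivalent form of [5, Proposition 2]. The next two statements are elementary, and we claim no novelty for them.

**Proposition 1.** *The following are equivalent:*

*(i) $F$ is $K$-quasiconvex in the embedding sense;*

*(ii) $F+B$ is $K$-quasiconvex for every $B\in\chi$;*

*(iii) $x\mapsto\sigma_{F(x)}(l)$ is quasiconvex for every $l\in K^+$.*

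*Proof.* The set (2) is the intersection over $y\in A$ of level sets of $F+B$, so (i) and (ii) are equivalent. By (1), (iii) implies (ii).

Assume (ii). Let $l\in K^+\setminus\{0\}$ and $\sigma_{F(x_i)}(l)\le c$ for $i=1,2$. Choose $y_i\in F(x_i)+K$ with $\langle l,y_i\rangle=c$, and let $B$ be the segment $[-y_1,-y_2]$. The relation $0\in F(x)+B+K$ holds at $x_1$ and $x_2$, hence on $[x_1,x_2]$. It gives $\sigma_{F(x)}(l)\le c$ there. ■

**Lemma 1.** *If $B_1,B_2\in\chi$ and $F+B_1+B_2$ is $K$-quasiconvex, then so is $F+B_1$.*

*Proof.* By (1), $y\in F(x)+B_1+K$ if and only if $y+B_2\subseteq F(x)+B_1+B_2+K$. ■

Given a unit vector $p$, we put $H=p^\perp$ and write $(q,s)$ for $q+sp$, where $q\in H$. The epigraph $\operatorname{epi}u$ and the hypograph $\operatorname{hyp}u$ of $u:H\to\mathbb R$ are then subsets of $\mathbb R^m$.

If $p\in\operatorname{int}K$, then $K$ is the epigraph of a finite sublinear function. Consequently, a nonempty closed set $U$ with $U+K=U\subseteq -Rp+K$ for some $R$ is the epigraph of a Lipschitz function on $H$.

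## 3. QUASICONVEXITY AND TEST SETS

**Definition 2.** A nonempty family $\mathcal F\subseteq\chi$ is a *test family for $K$* if the following holds for every $n$, every convex $X\subseteq\mathbb R^n$ and every $F:X\to\chi$ with $F+K$ usc: if $F+B$ is $K$-quasiconvex for all $B\in\mathcal F$, then $F$ is $K$-quasiconvex in the embedding sense.

A set $B$ is a *test set for $K$* if $\{B\}$ is a test family. It is a *universal test set* if it is a test set for every cone $K\subseteq\mathbb R^m$ as in Section 2.

Translates and positive multiples of test sets are test sets. Without the semicontinuity requirement there would be no test sets at all.

**Example 1.** Let $0\in B\in\chi$, $l\in\operatorname{int}K^+$ and $c>\max_{b\in B}\langle l,b\rangle$. The set $(B+K)\cap\{\langle l,\cdot\rangle\le c\}$ is bounded. Hence, for a sufficiently long vector $e\perp l$, we have $\langle l,\cdot\rangle>c$ on $(e+B+K)\cap(-e+B+K)$. This intersection is therefore contained in $Z+K$, where

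$$Z=([-e,e]+B+K)\cap\{\langle l,\cdot\rangle=c\}\in\chi .$$

Put $F(0)=\{-e\}$, $F(1)=\{e\}$ and $F(t)=Z$ for $0<t<1$. Then $F+B$ is $K$-quasiconvex. However, $\sigma_{F(t)}(l)$ is $0$ at the endpoints and $c>0$ between them.

The next lemma extends Rådström's cancellation law [17] to certain nonconvex sets.

**Lemma 2.** *Let $F:[0,1]\to\chi$ and $B\in\chi$ be such that $F+K$ is usc and $F+B$ is $K$-quasiconvex. Put $U=F([0,1])+K$. If $y+B\subseteq U+B$, then $y\in U$.*

*Proof.* Suppose $y\notin U$. For each $t$, the vectors $l\in K^+$ with $\sigma_{F(t)}(l)>\langle l,y\rangle+1$ form a nonempty convex set. By upper semicontinuity, each of them also works for nearby $t$. A partition of unity gives a continuous choice $l(t)$. In the same way we obtain a continuous $b(t)\in B$ with $\langle l(t),b(t)\rangle<\sigma_B(l(t))+1$.

By (1), $y+b(t)\notin F(t)+B+K$. Thus

$$I(t)=\{s\in[0,1]:y+b(t)\in F(s)+B+K\}$$

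is a nonempty interval that does not contain $t$. The graph of $I$ is closed. Hence the sets $\{t:I(t)\cap[t,1]\ne\emptyset\}$ and $\{t:I(t)\cap[0,t]\neq\emptyset\}$ are closed, disjoint and cover $[0,1]$. The first contains $0$ and the second contains $1$, which is impossible. ■

**Proposition 2.** *Let $F+K$ be usc, and let $F$ be $K$-quasiconvex but not in the embedding sense. Fix a unit vector $p\in\operatorname{int}K$. There are a segment $S\subseteq X$, a Lipschitz function $u$ with $\operatorname{epi}u=F(S)+K$, and $w\in H$ with $(-w,1)\in\operatorname{int}K^+$, such that:*

*(a) the function $v=u-\langle w,\cdot\rangle$ satisfies $v(q)\ge\delta\|q\|-R$ for some $\delta,R>0$, and $\{v<c\}$ is disconnected for some $c$;*

*(b) if $B\in\chi$ and $F+B$ is $K$-quasiconvex, then for each point $y$ of the graph of $u$ there is $b'\in B$ with $y+b'-B\subseteq\operatorname{hyp}u$.*

*Proof.* By Proposition 1 there are $l\in K^+$, a segment $S$, which we identify with $[0,1]$, and numbers $t_0\in(0,1)$ and $c$ with

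$$\max\{\sigma_{F(0)}(l),\sigma_{F(1)}(l)\}<c<\sigma_{F(t_0)}(l).$$

After perturbing and rescaling, we may assume $l=(-w,1)\in\operatorname{int}K^+$. By upper semicontinuity and compactness, $U=F(S)+K$ is closed and lies in $-Rp+K$ for some $R>0$. Hence $U=\operatorname{epi}u$ with $u$ Lipschitz. There is $\delta>0$ with $\langle l,k\rangle\ge\delta\|k\|$ on $K$, and this gives the lower bound on $v$.

Write $F(t)+K=\operatorname{epi}f_t$ and $O_t=\{f_t-\langle w,\cdot\rangle<c\}$. These open sets have union $\{v<c\}$. The sets $O_0$ and $O_1$ are nonempty, while $O_{t_0}$ is empty. If $q\in O_s\cap O_t$ with $s<t_0<t$, quasiconvexity gives $(q,c+\langle w,q\rangle)\in F(t_0)+K$, contrary to $c<\sigma_{F(t_0)}(l)$. So the unions over $t<t_0$ and over $t>t_0$ are disjoint, which proves (a).

For (b), let $\varepsilon>0$. Since $y-\varepsilon p\notin U$, Lemma 2 gives $b_\varepsilon\in B$ with $y-\varepsilon p+b_\varepsilon\notin U+B$. Hence $y-\varepsilon p+b_\varepsilon-B\subseteq\operatorname{hyp}u$. Take for $b'$ a cluster point of $b_\varepsilon$ as $\varepsilon\downarrow0$. ■

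**Definition 3.** A set $B\in\chi$ *slides on* $u:H\to\mathbb R$ if for each point $y$ of the graph of $u$ there are $b,b'\in B$ with

$$y-b+B\subseteq\operatorname{epi}u,\qquad y+b'-B\subseteq\operatorname{hyp}u .$$

If $B_1+B_2$ slides on $u$, then so does $B_1$, as one sees by decomposing $b$ and $b'$.

## 4. SADDLES AND SLIDING SETS

We first work in $\mathbb R^2$. Let $\Delta$ be the open unit disc, and let $|E|$ denote the area of a set $E$. Let $\mathcal C$ be the class of smooth functions $\beta:\mathbb R^2\to\mathbb R$ with positive definite Hessian that equal $\|z\|^2/2$ outside a compact subset of $\Delta$. For $\beta\in\mathcal C$ we have $|\beta|\le1/2$ on $\Delta$, and $\nabla\beta$ is an orientation preserving diffeomorphism of $\mathbb R^2$ that maps $\Delta$ onto itself.

We use the standard properties of the Brouwer degree [9]. A continuous proper map $\zeta$ from a bounded open subset of $\mathbb R^2$ to a connected open set $V\subseteq\mathbb R^2$ has a degree. If this degree is negative and $V'\subseteq V$ is nonempty, open and connected, then some component of $\zeta^{-1}(V')$ is mapped properly onto $V'$ with negative degree.

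**Definition 4.** Let $\beta\in\mathcal C$. A *$\beta$-saddle* $(\Omega,\zeta,u)$ consists of a bounded open set $\Omega\subseteq\mathbb R^2$, a continuous proper map $\zeta:\Omega\to\Delta$ of negative degree, and a function $u:\mathbb R^2\to\mathbb R$ such that

$$\max\{u(x+y)-u(x),\ u(x)-u(x-y)\}\le\beta(z+y)-\beta(z) \tag{3}$$

whenever $x\in\Omega$, $z=\zeta(x)$ and $z+y\in\Delta$. We denote by $a(\beta)$ the infimum of $|\Omega|/\pi$ over all $\beta$-saddles, with $\inf\emptyset=+\infty$.

Condition (3) says that the graph of $\beta$ over $\Delta$ slides above the graph of $u$, and its reflection slides below, with contact at $\zeta(x)$.

We shall prove that $a$ is unbounded on $\mathcal C$. Otherwise, as in relaxation arguments in the calculus of variations [8], we could fill the disc with small copies of a nearly extremal function. A saddle of nearly least area would then have no area to spare anywhere, and this turns out to be too rigid.

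We say that $\beta$ *contains a copy of $\beta_0$* on the ellipse $E=z_0+Q\Delta\subseteq\Delta$, with $Q$ an invertible matrix, if

$$\beta(z_0+Qy)=\lambda\beta_0(y)+\langle\xi,y\rangle+\text{const},\qquad y\in\Delta,$$

for some $\lambda>0$ and $\xi\in\mathbb R^2$.

**Lemma 3.** *Let $\beta,\beta_0\in\mathcal C$, let $\beta$ contain a copy of $\beta_0$ on $E$, and let $(\Omega,\zeta,u)$ be a $\beta$-saddle. If $\zeta$ maps an open set $\Omega'\subseteq\Omega$ properly onto $E$ with negative degree, then $|\Omega'|\ge a(\beta_0)|E|$.*

*Proof.* The set $Q^{-1}\Omega'$, the map $x\mapsto Q^{-1}(\zeta(Qx)-z_0)$ and the function $x\mapsto(u(Qx)-\langle\xi,x\rangle)/\lambda$ form a $\beta_0$-saddle. ■

**Lemma 4.** *Let $\beta,\beta_0\in\mathcal C$ and $\varepsilon>0$. There is $\tilde\beta\in\mathcal C$ with $\sup|\tilde\beta-\beta|\le\varepsilon$ that contains copies of $\beta_0$ on finitely many disjoint ellipses, of diameter at most $\varepsilon$ and of total area at least $\pi-\varepsilon$.*

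*Proof.* Write $\beta_0(y)=\|y\|^2/2+\varphi(y)$. Fix $\theta\in(0,1)$ with $\theta^3\pi>\pi-\varepsilon$, and $\psi\in C_c^\infty(\Delta)$ equal to $1$ on $\theta\Delta$. Put $Q_z=(\nabla^2\beta(z))^{-1/2}$.

The ellipses $z+rQ_z\overline\Delta\subseteq\Delta$ with $0<r<r_0$ have bounded eccentricity. By Vitali's covering theorem, finitely many disjoint ones have total area greater than $\theta\pi$. On each of them

$$\beta(z+rQ_zy)=\text{(affine function of }y)+r^2\big(\|y\|^2/2+e(y)\big),$$

where the $C^2(\overline\Delta)$ norm of $e$ tends to $0$ with $r_0$, uniformly in $z$.

Replace $e(y)$ by $(1-\psi(y))e(y)+\theta^2\varphi(y/\theta)$. On $\theta\Delta$ the last bracket becomes $\theta^2\beta_0(y/\theta)$. Outside $\theta\Delta$ its Hessian is close to the identity, and near $\partial\Delta$ nothing has changed. For small $r_0$ the resulting function has the required properties. ■

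Below, $\beta^*$ denotes the convex conjugate of $\beta$.

**Lemma 5.** *Suppose that $\Theta=\sup_{\mathcal C}a<+\infty$. Then for every $\beta\in\mathcal C$ there is a function $G$ on $\nabla\beta(\frac12\Delta)$, with locally Lipschitz gradient, such that almost everywhere $(\nabla^2\beta^*)^{-1}\nabla^2G$ has one eigenvalue in $[1,\Theta]$ and one in $[-\Theta,-1]$.*

*Proof.* *Step 1: area estimates.* Choose $\gamma_k\in\mathcal C$ with $a(\gamma_k)\to\Theta$. Let $\beta_k$ be given by Lemma 4 for $\beta$, $\gamma_k$ and $\varepsilon=k^{-2}$. Since $a(\beta_k)\le\Theta$, there are $\beta_k$-saddles $(\Omega_k,\zeta_k,u_k)$ with $|\Omega_k|\le\pi\Theta+1/k$.

Let $V\subseteq\Delta$ be an open disc. The ellipses that miss $V$ have total area $\pi-|V|+o(1)$. Applying Lemma 3 to their preimages and subtracting from $|\Omega_k|$, we get

$$\limsup_k|\zeta_k^{-1}(V)|\le\Theta|V|. \tag{4}$$

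Let $O_k$ be a component of $\zeta_k^{-1}(V)$ of negative degree. Applying Lemma 3 to $O_k\cap\zeta_k^{-1}(E)$ for the ellipses $E\subseteq V$, we get

$$\liminf_k|O_k|\ge\Theta|V|. \tag{5}$$

*Step 2: an approximate Lipschitz bound.* Choose $\Lambda\ge1$ with $\Lambda^{-1}I\le\nabla^2\beta\le\Lambda I$. If $x\in\Omega_k$, $\|\zeta_k(x)\|\le3/4$ and $\|y\|<1/4$, then (3), used for $y$ and $-y$, gives

$$|u_k(x+y)-u_k(x)-\langle\nabla\beta(\zeta_k(x)),y\rangle|\le\tfrac\Lambda2\|y\|^2+2k^{-2}. \tag{6}$$

Let $x,x'$ be two such points with $\|x-x'\|\le1/10$. Let $k>40$ and $s=\|x-x'\|+1/k$. For $\|y\|=s$, apply (6) to the increments from $x$ to $x'$, from $x$ to $x'+y$, and from $x'$ to $x'+y$. This yields

$$s\,\|\nabla\beta(\zeta_k(x))-\nabla\beta(\zeta_k(x'))\|\le3\Lambda s^2+6k^{-2}\le9\Lambda s^2.$$

With $L=9\Lambda^2$ we obtain

$$\|\zeta_k(x)-\zeta_k(x')\|\le L(\|x-x'\|+1/k). \tag{7}$$

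Put $\rho=1/(10L)$ and let $k>10L$. If $x\in\Omega_k$ and $\|\zeta_k(x)\|\le1/2$, then the closed disc of radius $\rho$ about $x$ lies in $\Omega_k$, and $\|\zeta_k\|<3/4$ on it. Indeed, the points of this disc that lie in $\Omega_k$ and satisfy $\|\zeta_k\|\le3/4$ form a compact set, by properness. By (7) we have $\|\zeta_k\|\le7/10$ on this set, so it is also relatively open in the disc.

We shall use twice the following fact, which is a consequence of Fubini's theorem. For a bounded connected set $C\subseteq\mathbb R^2$,

$$|C+r\Delta|\ge2r\operatorname{diam}C. \tag{8}$$

*Step 3: passage to the limit.* Let $\Omega_k'$ be a component of $\zeta_k^{-1}(\frac12\Delta)$ of negative degree. Its closure is a compact subset of $\Omega_k$. By Step 2 and (8), the diameters of the $\Omega'_k$ are bounded.

Translating and adding constants, we assume $0\in\Omega_k'$ and $u_k(0)=0$. Any two points of $\overline{\Omega_k'}$ are joined by a chain of boundedly many points of this set, with steps shorter than $1/4$. So, by (6), the $u_k$ are uniformly bounded on these sets.

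Along a subsequence, the graphs of $(\zeta_k,u_k)$ over $\overline{\Omega_k'}$ converge in the Hausdorff metric. By (6) and (7), the limit is the graph of a continuous pair $(\zeta,u)$ over a compact set $\Sigma$, and $\|\zeta(x)-\zeta(x')\|\le L\|x-x'\|$ when $\|x-x'\|<1/10$.

Let $\Omega=\{x\in\Sigma:\|\zeta(x)\|<1/2\}$. Suppose $x\in\Omega$ and $r<\min\{\rho,(1/2-\|\zeta(x)\|)/L\}$. By Step 2, $x+r\Delta$ lies in $\Omega_k'$ for large $k$, and hence it lies in $\Omega$. Thus $\Omega$ is open, and $(\zeta_k,u_k)\to(\zeta,u)$ locally uniformly on it.

The map $\zeta:\Omega\to\frac12\Delta$ is proper because $\Sigma$ is compact. For large $k$, the zeros of $\zeta_k$ in $\Omega_k'$ lie in a fixed relatively compact neighbourhood of $\zeta^{-1}(0)$ in $\Omega$. Therefore $\zeta$ has negative degree.

In the limit, (3) holds for $u,\zeta,\beta$ when $x\in\Omega$ and $y$ is small. Hence $\nabla u=\nabla\beta\circ\zeta$, and at each point where $\zeta$ is differentiable

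$$-\nabla^2\beta(\zeta)\le\nabla^2u=\nabla^2\beta(\zeta)\,D\zeta\le\nabla^2\beta(\zeta). \tag{9}$$

*Step 4: $\zeta$ is invertible.* Let $V$ be an open disc with $\overline V\subseteq\frac12\Delta$. Fatou's lemma and (4), applied to slightly larger discs, give

$$|\zeta^{-1}(\overline V)|\le\Theta|V|. \tag{10}$$

Choose the components $O_k$ in (5) inside $\Omega_k'$. A subsequence of their closures converges to a compact connected set $C\subseteq\zeta^{-1}(\overline V)$. Area is upper semicontinuous under Hausdorff convergence of compact sets, so $|C|\ge\Theta|V|$. By (10), the open set $\zeta^{-1}(V)\setminus C$ has area zero, and so it is empty.

Suppose that $V$ has radius $r<1/10$ and that the concentric disc of radius $3r$ lies in $\frac12\Delta$. By Step 3, $C+(r/L)\Delta$ lies in $\Omega$ and is mapped into the concentric disc of radius $2r$. Now (8) and (10) give

$$\operatorname{diam}\zeta^{-1}(V)\le\operatorname{diam}C\le2\pi L\Theta r .$$

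Thus $\zeta$ is a homeomorphism onto $\frac12\Delta$ with locally Lipschitz inverse.

By (10) and the sign of the degree, $\det D\zeta\le-1/\Theta$ almost everywhere. By (9), the eigenvalues of $D\zeta$ are real and lie in $[-1,1]$. So one lies in $[1/\Theta,1]$ and the other in $[-1,-1/\Theta]$.

Finally, put $G(w)=\langle w,x\rangle-u(x)$, where $x=(\nabla u)^{-1}(w)$. Then $\nabla G=(\nabla u)^{-1}$ is locally Lipschitz. For almost every $w$,

$$(\nabla^2\beta^*(w))^{-1}\nabla^2G(w)=\nabla^2\beta(\zeta(x))\,(\nabla^2u(x))^{-1},$$

and this matrix is similar to $(D\zeta(x))^{-1}$. ■

To exclude such a function $G$ we use the rigidity that makes simplices indecomposable [18], together with Alexandrov's contact set argument.

**Theorem 1.** $\sup_{\beta\in\mathcal C}a(\beta)=+\infty$.

*Proof.* Suppose the supremum $\Theta$ is finite. Let $T$ be an equilateral triangle centred at $0$ with circumradius $1/4$. Let $\gamma_T$ be its gauge and $h(w)=\max_{z\in T}\langle w,z\rangle$. Put

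$$\beta_\infty(z)=\max\{\|z\|^2/2,\ 1/20,\ \gamma_T(z)/20\}.$$

This convex function equals $1/20$ on $T$. Since $\gamma_T(z)\le8\|z\|$, it equals $\|z\|^2/2$ for $\|z\|\ge4/5$. From $\langle w,z\rangle\le h(w)\gamma_T(z)$ we get

$$\beta_\infty^*(w)=h(w)-1/20\qquad\text{for }\|w\|\le1/5.$$

Mollify $\beta_\infty$ with a radial kernel, subtract a constant, and take a convex combination with $\|z\|^2/2$. This produces $\beta_j\in\mathcal C$ converging uniformly to $\beta_\infty$, and then $\beta_j^*\to\beta_\infty^*$ uniformly. On $N=\frac1{10}\Delta$ convexity gives $\|\nabla\beta_j^*\|\le1/4+o(1)$. Hence $N\subseteq\nabla\beta_j(\frac12\Delta)$ for large $j$.

Let $G_j$ be given by Lemma 5. Subtracting an affine function, we assume $G_j(0)=0$ and $\nabla G_j(0)=0$. Both functions $\Theta\beta_j^*\pm G_j$ are convex on $N$. They lie above their tangent planes at $0$, so the $G_j$ are uniformly bounded. By compactness of bounded families of convex functions, a subsequence of $G_j$ converges locally uniformly to some $G$, and $\Theta h\pm G$ are convex on $N$.

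The sum of these two convex functions is $2\Theta h$, which is linear on each of three sectors. So $G$ is affine on each sector within $N$. The continuous functions that are linear on these sectors form a three-dimensional space, spanned by $h$ and the linear functions. Therefore $G=\lambda h+\langle\xi,\cdot\rangle$ for some $\lambda$ and $\xi$.

Choose $\tau\in\{-1,1\}$ with $\tau\lambda\ge0$, and set

$$\Phi_j=\tau(G_j-\langle\xi,\cdot\rangle)+\tfrac12\beta_j^*.$$

These functions converge to $(|\lambda|+\frac12)h-\frac1{40}$, which has a strict minimum at $0$. Fix a large $j$. For every sufficiently small vector $\eta$, the function $\Phi_j-\langle\eta,\cdot\rangle$ has a local minimum in $\frac12N$, and $\nabla\Phi_j=\eta$ there. Since $\nabla\Phi_j$ is Lipschitz on $\frac12N$, these minimum points do not form a null set. At almost all of them $\nabla^2\Phi_j\ge0$. But by Lemma 5, $(\nabla^2\beta_j^*)^{-1}\nabla^2\Phi_j$ has an eigenvalue at most $-1/2$ almost everywhere, a contradiction. ■

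We now return to $\mathbb R^m$.

**Proposition 3.** *Let $m\ge3$, let $p$ be a unit vector and $H=p^\perp$. There is $B_0\in\chi$ with the following property. If $u:H\to\mathbb R$ is Lipschitz and $\varepsilon B_0$ slides on $u$ for some $\varepsilon>0$, then $u$ has a Lipschitz gradient, and $\nabla^2u$ is positive or negative semidefinite at each point where $\nabla u$ is differentiable.*

*Proof.* Enumerate by $k\ge1$ all quadruples $(J,\xi,r,\nu)$, where $J$ belongs to a countable dense set of linear isometries $\mathbb R^2\to H$, $\xi\in\mathbb Q^2$, $r>0$ is rational and $\nu\in\mathbb N$. For the $k$-th quadruple put $s=2^{-k}/(1+\|\xi\|+r)$. By Theorem 1 there is $\beta\in\mathcal C$ with $\pi s^2a(\beta)>\nu$. Define

$$B_k=\operatorname{conv}\big\{s\,(Jz,\ \langle\xi,z\rangle+r\beta(z)):z\in\overline\Delta\big\}\subseteq2^{-k}\mathcal B,\qquad B_0=\mathcal B+\sum_{k\ge1}B_k .$$

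Rescaling $u$, we may take $\varepsilon=1$. Then $\mathcal B$ and every $B_k$ slide on $u$.

At each point of the graph, the two unit balls of Definition 3 are tangent to each other. The slope of their common tangent hyperplane is at most the Lipschitz constant of $u$. Hence $u$ is differentiable, and $|u(q+y)-u(q)-\langle\nabla u(q),y\rangle|\le C\|y\|^2$ for small $y$, uniformly in $q$. The argument leading to (7) shows that $\nabla u$ is Lipschitz.

Suppose that $\nabla^2u(q_0)$ is indefinite. For one of our isometries $J$, the function $g(x)=u(q_0+Jx)$ has $\det\nabla^2g(0)<0$. On a small disc $O$ about $0$, the map $\nabla g$ has degree $-1$ at $\nabla g(0)$. Choose rational $\xi$ and $r$ so that $\xi+r\Delta$ contains $\nabla g(0)$ and misses $\nabla g(\partial O)$, and choose $\nu>|O|$. Let $k,s,\beta$ correspond to this quadruple, and put

$$\Omega=\{x:\ sx\in O,\ \nabla g(sx)\in\xi+r\Delta\},$$

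$$\zeta(x)=(\nabla\beta)^{-1}\Big(\frac{\nabla g(sx)-\xi}r\Big),\qquad\tilde u(x)=\frac{g(sx)-s\langle\xi,x\rangle}{sr}.$$

Then $\zeta:\Omega\to\Delta$ is proper and has degree $-1$.

Let $x\in\Omega$ and $q=q_0+sJx$. The two convex sets given by Definition 3 for $B_k$ at $(q,u(q))$ lie above and below the tangent hyperplane, respectively. So both $b$ and $b'$ minimize $\langle(-\nabla u(q),1),\cdot\rangle$ on $B_k$. By strict convexity of $\beta$, the only minimizer is the point with parameter $z=\zeta(x)$. The two inclusions of Definition 3 now give (3) for $\tilde u$.

Thus $(\Omega,\zeta,\tilde u)$ is a $\beta$-saddle. It follows that $|O|\ge s^2|\Omega|\ge\pi s^2a(\beta)>\nu$, a contradiction. ■

## 5. EXISTENCE OF TEST SETS

To combine Propositions 2 and 3 we need a version of the classical principle that a mountain pass produces a saddle point (compare [16]).

**Lemma 6.** *Let $\dim H\ge2$. Let $v:H\to\mathbb R$ have a Lipschitz gradient and satisfy $v(q)\ge\delta\|q\|-R$ with $\delta>0$. If $\nabla^2v$ is positive or negative semidefinite at each point where $\nabla v$ is differentiable, then every set $\{v<c\}$ is connected.*

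*Proof.* Suppose that $q^-$ and $q^+$ lie in different components of $\{v<c\}$. By Rademacher's theorem and the area formula [10], for almost every $\xi\in H$ the map $\nabla v$ has an invertible differential at all points where $\nabla v=\xi$. Replace $v$ by $v-\langle\xi,\cdot\rangle$ for a small such $\xi$, and lower $c$ slightly. By the growth condition, $v$ remains coercive and the points $q^\pm$ still lie in different components. Now every critical point of $v$ is a strict local minimum or a strict local maximum.

Let $c^*\ge c$ be the infimum of the levels $e$ for which $q^\pm$ lie in one component of $\{v\le e\}$. A decreasing intersection of compact connected sets is connected, so $q^\pm$ lie in one component of $Z=\{v\le c^*\}$. They lie in different components of the open set $Y=\{v<c^*\}$, because a path in $Y$ stays below some lower level.

A point of $Z\setminus Y$ is isolated in $Z$, or is a regular point, or is a strict local maximum. In the last two cases it has a neighbourhood $N$ such that $N\cap Y$ is connected and dense in $N\cap Z$. For a maximum this uses $\dim H\ge2$. Hence the closure of the component of $Y$ containing $q^-$ is open and closed in $Z$. It does not contain $q^+$, a contradiction. ■

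**Theorem 2.** *Let $m\ge3$. The universal test sets contain a dense $G_\delta$ subset of $\chi$. Thus, for a typical $B\in\chi$, for every pointed closed convex cone $K$ with nonempty interior and every map $F:X\to\chi$ with $X$ convex and $F+K$ usc,*

$$F+B\ \text{ is }K\text{-quasiconvex}\iff F\ \text{ is }K\text{-quasiconvex in the embedding sense.}$$

*Proof.* Fix a unit vector $p$ and an integer $M\ge1$. Let $\mathcal N(p,M)$ consist of those $B\in\chi$ for which there are an $M$-Lipschitz function $u:H\to\mathbb R$, vectors $w,q^-,q^+\in H$ of norm at most $M$, and $c\in[-M,M]$ such that, with $v=u-\langle w,\cdot\rangle$:

- $\frac12B$ slides on $u$;
- $v(q)\ge\|q\|/M-M$ for all $q$, and $v(q^\pm)\le c-1/M$;
- no path in $\{v<c\}$ joins $q^-$ to $q^+$.

This set is closed. Indeed, let $B_j\to B$ with $B_j\in\mathcal N(p,M)$. By the Arzelà–Ascoli theorem, the corresponding data converge along a subsequence, the functions locally uniformly. The first two conditions pass to the limit. A path joining $q^\pm$ in $\{v<c\}$, extended by two short segments, would join $q_j^\pm$ in $\{v_j<c_j\}$ for large $j$. So the third condition passes to the limit as well.

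Let $B_0$ be as in Proposition 3. If $\frac12(B+\varepsilon B_0)$ slides on $u$, then so does $\frac\varepsilon2B_0$. By Proposition 3 and Lemma 6, no set $B+\varepsilon B_0$ with $B\in\chi$ and $\varepsilon>0$ belongs to $\mathcal N(p,M)$. Hence $\mathcal N(p,M)$ is nowhere dense.

Let $p$ range over a countable dense set of unit vectors and $M$ over the positive integers. By Baire's theorem, the sets $B$ outside all the $\mathcal N(p,M)$ form a dense $G_\delta$. Take such a $B$ and any $K$, and choose one of our vectors $p$ in $\operatorname{int}K$.

Suppose that $F+K$ is usc and $F+B$ is $K$-quasiconvex, but $F$ is not $K$-quasiconvex in the embedding sense. By Lemma 1 and Proposition 1(iii), Proposition 2 applies to $F+\frac12B$. The resulting function $u$ has $\operatorname{epi}u=F(S)+K+\frac12B$, which gives the first inclusion of Definition 3 for $\frac12B$. Part (b), applied to $(F+\frac12B)+\frac12B$, gives the second. By part (a), $B\in\mathcal N(p,M)$ for large $M$, a contradiction.

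The converse implication is contained in Proposition 1. ■

Now let $m=2$. Fix a unit vector $p\in\operatorname{int}K$ and identify $H$ with $\mathbb R$. The set $W=\{w:(-w,1)\in K^+\}$ is a nondegenerate compact interval. For $B\in\chi$ define the convex function

$$h_B(w)=-\sigma_B(-w,1)=\max\{wq-s:(q,s)\in B\}.$$

**Theorem 3.** *Let $m=2$. A nonempty family $\mathcal F\subseteq\chi$ fails to be a test family for $K$ if and only if there are a nondegenerate interval $I\subseteq W$ and a convex function $g:I\to\mathbb R$ such that $g-h_B$ is convex on $I$ for every $B\in\mathcal F$. In that case the test already fails for a single-valued Lipschitz map on $\mathbb R$. In particular, no finite family is a test family.*

*Proof.* Suppose that $I$ and $g$ exist. Shrinking $I$ and adding $w^2$ to $g$, we may assume that $I$ is compact and that $g$ is continuous and strictly convex. Extend $g$ by $+\infty$. Then $g^*$ is Lipschitz and of class $C^1$. Its derivative $\omega(t)$ lies in $I$, and $t\in\partial g(\omega(t))$. Put

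$$F(t)=\{(-t,-g^*(t))\},\qquad t\in\mathbb R.$$

For $w\in\operatorname{int}I$, the function $\sigma_{F(t)}(-w,1)=wt-g^*(t)$ tends to $-\infty$ as $t\to\pm\infty$. So $F$ is not $K$-quasiconvex in the embedding sense.

Let $B\in\mathcal F$. By (1), $B+K$ is the epigraph of $f(q)=\max_{w\in W}(wq-h_B(w))$. Hence $(q,s)\in F(t)+B+K$ if and only if $f(q+t)-g^*(t)\le s$. If this Lipschitz function of $t$ were not quasiconvex, its derivative would be positive at some $t_1$ and negative at some $t_2>t_1$. With $w_i=f'(q+t_i)$ we would have

$$\omega(t_1)<w_1\le w_2<\omega(t_2).$$

Then $w_i\in\operatorname{int}I$ and $q+t_i\in\partial h_B(w_i)$. The convexity of $g-h_B$ and the strict convexity of $g$ would give

$$t_2-t_1\le h_B'(w_2+)-h_B'(w_1-)\le g'(w_2+)-g'(w_1-)<t_2-t_1,$$

which is absurd. So $F+B$ is $K$-quasiconvex, and $\mathcal F$ is not a test family.

Conversely, suppose that the test fails for some $F$. By Lemma 1, $F$ is $K$-quasiconvex. Proposition 2 gives $u$, a slope $w_0\in\operatorname{int}W$ and points $q^-<q^+$ in different components of a strict sublevel set of $u(q)-w_0q$. Define the convex function

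$$g(w)=\max\{u(q)-wq:\ q^-\le q\le q^+\}.$$

On some open interval $I\subseteq W$ containing $w_0$ we have $g(w)>u(q^\pm)-wq^\pm$.

Fix $B\in\mathcal F$ and $w\in I$, and let $y=(q,u(q))$, where $q$ attains $g(w)$. By Proposition 2(b), some set $C=y+b'-B$ with $b'\in B$ lies in $\operatorname{hyp}u$. Let $w'$ be so close to $w$ that $l=(-w',1)$ satisfies $\langle l,y\rangle>u(q^\pm)-w'q^\pm$. Let $y'$ maximize $\langle l,\cdot\rangle$ on $C$.

The segment $[y,y']$ lies in $\operatorname{hyp}u$, and $\langle l,\cdot\rangle\ge\langle l,y\rangle$ on it. So it has no point with first coordinate $q^\pm$, and the first coordinate of $y'$ lies in $(q^-,q^+)$. Consequently

$$g(w')\ge\langle l,y'\rangle=\langle(-w',1),y+b'\rangle+h_B(w'),$$

with equality at $w'=w$. Thus the continuous function $g-h_B$ has a local supporting line from below at every point of $I$, and so it is convex.

For a finite family, take $g=\sum_{B\in\mathcal F}h_B$. ■

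Theorem 3 also shows that the most familiar convex sets are not universal test sets.

**Example 2.** Let $m\ge3$, $K=\mathbb R^m_+$ and $B\in\chi$. For $\eta\in\mathbb R^{m-2}$, the section $\{y\in\mathbb R^2:(y,\eta)\in B+K\}$ is empty or has the form $B_\eta+\mathbb R^2_+$ with $B_\eta$ compact and convex. If the family $\{B_\eta\}$ fails the planar test for a function $f$, then $B$ fails the test for $t\mapsto\{(f(t),0)\}$.

If $B=\mathcal B$, the $B_\eta$ can be taken to be discs about $0$ of radius at most $1$. Theorem 3 then applies with $g=h_{\overline\Delta}$. If $B$ is a polytope, the edge normals of all the sections lie in one finite set. All the $h_{B_\eta}$ are then affine on a common interval, and Theorem 3 applies with $g=0$. So no ball and no polytope is a test set for $\mathbb R^m_+$.

**Corollary 1.** *For every $m\ge2$, every $K$ and every $\varepsilon>0$, the segments of length at most $\varepsilon$ form a test family.*

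*Proof.* For $m\ge3$, Theorem 2 gives a test set $B$ of diameter at most $\varepsilon$. Suppose that $F$ passes the tests by segments, and let $y\in F(x_i)+b_i+K$ with $b_i\in B$, $i=1,2$. Then $y\in F(x)+[b_1,b_2]+K\subseteq F(x)+B+K$ for all $x\in[x_1,x_2]$. So $F+B$ is $K$-quasiconvex.

For $m=2$, fix $\eta>0$ so small that all the segments $B=[0,(\eta,\eta w_0)]$ with $w_0\in W$ have length at most $\varepsilon$. For these segments $h_B(w)=\eta\max\{0,w-w_0\}$. The derivative of a function $g$ as in Theorem 3 would jump by at least $\eta$ at every interior point of $I$, which is impossible. ■

The last consequence concerns the image of the map. The passage from quasiconvex scalarizations to a convex image is familiar from minimax theory [20]. The new point is that one set $B$ suffices.

**Corollary 2.** *Let $m\ge3$ and let $B$ be a universal test set. If $F+K$ is usc and $F+B$ is $K$-quasiconvex, then $F(X)+K$ is convex.*

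*Proof.* Let $y_i\in F(x_i)+K$ for $i=0,1$, and let $y\in[y_0,y_1]$. Put $B'=[0,y_1-y_0]$. Then $F+B'$ is $K$-quasiconvex, and $y+B'\subseteq(y_0+B')\cup(y_1+B')$. Lemma 2, applied on $[x_0,x_1]$, gives $y\in F(X)+K$. ■

## 6. CONCLUDING REMARKS

When $m\ge3$ and $F+K$ is usc, the class of maps introduced in [5] is determined by the level sets of a single map $F+B$, with $B$ independent of $F$ and $K$. In the plane infinitely many sets are needed. In every dimension $m\ge2$, and under the same semicontinuity, the class consists exactly of the maps whose $K$-quasiconvexity survives all sufficiently small Minkowski perturbations. So there is no intermediate class like the one produced by small linear perturbations in [15, 1].

The proof of Theorem 1 is by contradiction, so it gives neither a growth rate for $a(\beta)$ nor an explicit universal test set. Finding such a set remains open, as does a characterization of all test families for $m\ge3$.
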